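# The Price of Instance Optimality in PAC Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic PAC learning for stochastic contextual bandits, the known instance-dependent upper and lower bounds differ by a factor of $\log|\Pi|$. For a rich policy class $\Pi$, this is as large as the dimension. We determine how much of this factor is unavoidable. Our benchmark is $\mathrm{OPT}(\mu)$, the fewest samples that any $(\epsilon,\delta)$-PAC algorithm uses on the instance $\mu$, including algorithms tailored to $\mu$. For $K$ actions, let

$$\kappa=1+\min\left\{\sqrt{\frac{K\log|\Pi|}{\log(1/\delta)}},\ \frac{\log|\Pi|}{\log(1/\delta)}\right\}.$$

We give one oracle-efficient algorithm that stops after $\widetilde O\big(\kappa\,\mathrm{OPT}(\mu)+K\log(|\Pi|/\delta)/\epsilon\big)$ samples, for every finite policy class and every instance whose reward variances are bounded below. Up to logarithmic factors, no algorithm improves on $\kappa$, and an additive $K\log|\Pi|/\epsilon$ is also necessary. For fixed $K$ and $\delta$, the price of instance optimality is therefore $\sqrt{\log|\Pi|}$. The main ingredient is a metric entropy lower bound that holds on each individual instance against all adaptive algorithms.

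## 1 Introduction

We study PAC policy identification in stochastic contextual bandits. There is a distribution $\nu$ with full support on a countable set $\mathcal C$ of contexts, a set $\mathcal A$ of $K\ge2$ actions, and a finite class $\Pi$ of at least two policies $\pi:\mathcal C\to\mathcal A$. In round $t$ the learner sees an independent context $c_t\sim\nu$ and plays $a_t$. It then observes a reward $r_t\in[0,1]$, drawn from an unknown law $P_{c_t,a_t}$ with mean $r(c_t,a_t)$. The family $\mu=(P_{c,a})$ is the *instance*.

Write $V(\pi)=\mathbb E_{c\sim\nu}[r(c,\pi(c))]$, let $\pi_*$ maximize $V$ over $\Pi$, and set $\Delta(\pi)=V(\pi_*)-V(\pi)$. The learner must stop and name a policy that is $\epsilon$-optimal, meaning $\Delta(\pi)\le\epsilon$, with probability at least $1-\delta$. The setting is agnostic: nothing ties the rewards to $\Pi$.

Li, Ratliff, Nassif, Jamieson and Jain [1] sought an algorithm that is as fast on each instance as that instance allows. They introduced a design value $\rho$ and proved a lower bound of order $\rho\log(1/\delta)$, for $\epsilon=0$ and Gaussian noise. They also gave an oracle-efficient algorithm that uses about $\rho\log(|\Pi|/\delta)$ samples.

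These bounds agree when $\delta\le1/|\Pi|$. At $\delta=0.05$ they differ by $\log|\Pi|$, which can be most of the bound. For example, take all policies on $m$ equally likely contexts, with two actions whose means differ by $\gamma$ in every context. Then $\rho\log|\Pi|$ has order $m^2/\gamma^2$, while treating each context separately takes $\widetilde O(m/\gamma^2)$ rounds.

How close can one algorithm come, on every instance at once, to the best algorithm for that instance? We answer this question up to logarithmic factors.

### 1.1 Related work

**PAC bounds from experimental design.** The minimax rate $K\log(|\Pi|/\delta)/\epsilon^2$ is attainable with an argmax oracle [2]. The instance-dependent bounds of [1] build on [3], and their lower bound uses one alternative instance at a time [4]. Katz-Samuels et al. [5] replace the union bound by a Gaussian width for linear and combinatorial bandits. Our algorithm follows their design principle and the non-elimination scheme of [1, 5]. The width lower bound in [5] applies only to a non-interactive maximum likelihood procedure. Maiti, Xu and Jamieson [6] prove a minimax width bound for fixed designs, and use a union of blocks to show that adaptive algorithms can beat it polynomially.

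**Limits of instance optimality.** In combinatorial bandits the learner may query any coordinate. There, Chen et al. [7] show that a ratio of essentially $\log|\Pi|$ between general and tailored algorithms is unavoidable. Our results show that contextual bandits, where contexts arrive at random, behave differently unless $K\gtrsim\log|\Pi|/\log(1/\delta)$. Our tailored algorithm in Appendix B borrows their idea of testing on random subsets of coordinates. Wagenmaker and Foster [8] study the cost of learning an optimal allocation in regret minimization.

**Testing versus learning.** Square-root gaps between testing and learning are known in particular models, including value estimation in linear contextual bandits [9]. Jia and Polyanskiy [10] prove a general square-root bound for orthosymmetric convex Gaussian sequence models, where observations are not adaptive. The idea of boosting a test into a learner appears in [11, 12]. The posterior process in our proof is a linear-tilt localization in the sense of [13], and the variance accounting resembles the conditioning argument of [14]. To our knowledge, Theorem 1 is the first entropy lower bound for adaptive PAC algorithms that holds for an arbitrary policy class on an individual instance.

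**Optimization over large context spaces.** We represent gradient descent iterates implicitly and replay them at each queried context. This device is due to Banihashem and Hajiaghayi [15].

### 1.2 Contributions

1. We prove that $\mathrm{OPT}(\mu)$ grows at least as the square root of the metric entropy of the near-optimal policies (Theorem 1).
2. We give an algorithm that is within $\widetilde O(\kappa)$ of $\mathrm{OPT}(\mu)$, up to an additive term of order $1/\epsilon$ (Theorem 2). It uses the same oracle and offline data as [1], whose bounds give the ratio $1+\log|\Pi|/\log(1/\delta)$.
3. We show that $\kappa$ is optimal, up to logarithms, jointly in $K$, $|\Pi|$ and $\delta$ (Theorem 3), and that an additive term is necessary (Theorem 4).

## 2 Problem statement and main results

Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/20]$, and

$$L=\log|\Pi|,\qquad \ell=\log(1/\delta),\qquad \Lambda=\log(2K/\epsilon),\qquad \kappa=1+\min\{\sqrt{KL/\ell},\,L/\ell\}.$$

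**Definition 1.** Fix $\nu$ and $\Pi$. An algorithm with stopping time $\tau$ and output $\widehat\pi\in\Pi$ is *$(\epsilon,\delta)$-PAC* if, on every instance, $\mathbb E[\tau]<\infty$ and $\mathbb P(\Delta(\widehat\pi)\le\epsilon)\ge1-\delta$. We write $\mathrm{OPT}(\mu)$ for the infimum of $\mathbb E_\mu[\tau]$ over all such algorithms.

The algorithms in this infimum may know $\nu$, have $\mu$ written into their code, and use unlimited computation. They need only remain correct on the other instances.

**Definition 2.** An instance is *$\sigma$-noisy* if every $P_{c,a}$ has variance at least $\sigma^2>0$.

Bernoulli rewards with means bounded away from $0$ and $1$ are an example. The condition plays the role of the Gaussian noise in the lower bound of [1]. Below, $C$ and $c_0$ are positive constants that may change from line to line. They depend only on $\sigma$ where $\sigma$ is part of the hypothesis, and are otherwise absolute.

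A *design* $p$ assigns a distribution $p_c$ over actions to each context. It induces the metric

$$d_p(\pi,\pi')^2=\mathbb E_{c\sim\nu}\Big[\Big(\frac1{p_{c,\pi(c)}}+\frac1{p_{c,\pi'(c)}}\Big)\mathbf 1\{\pi(c)\ne\pi'(c)\}\Big].$$

The quantity of [1] is $\rho=\inf_p\max_\pi d_p(\pi,\pi_*)^2/(\Delta(\pi)\vee\epsilon)^2$. Let $S_\eta=\{\pi:\Delta(\pi)\le\eta\}$. Let $\mathcal N(S_\eta,d_p,u)$ be the least number of closed balls of radius $u$, centered in $S_\eta$, that cover $S_\eta$.

**Theorem 1 (Lower bound).** *Let $\mu$ be $\sigma$-noisy and let $n=\lceil10\,\mathrm{OPT}(\mu)+K\ell/\epsilon\rceil$. There is a design $p$, with all $p_{c,a}\ge1/(2K)$, such that for every $\eta\ge\epsilon$,*

$$\text{(a)}\quad n\ge c_0\,\frac{\operatorname{diam}(S_\eta,d_p)^2}{\eta^2}\,\ell,$$

$$\text{(b)}\quad n\ge c_0\,\frac{u^2}{\eta^2}\sqrt{\frac{\ell\,\log\mathcal N(S_\eta,d_p,u)}{K\Lambda}}\qquad\text{whenever }u^2\ge CK\eta.$$

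Part (a) is the analogue of the $\rho\log(1/\delta)$ bound. Part (b) is the new statement. Its proof is in Appendix A, and the idea is as follows.

An algorithm that is fast on $\mu$ yields a test of $\mu$ against perturbations that favor some near-optimal policy. We hide a policy drawn from a packing of $S_\eta$ and run the test repeatedly on rewards tilted toward it. In every round we recenter the tilt at its posterior mean. Each run then has exactly the law it has under $\mu$, so the test accepts. Since the test would reject a fixed tilt, the posterior mean must keep moving.

With $s=n\eta^2/u^2$, this locates the hidden policy within about $Ks/\ell$ runs. Each run samples according to $p$ and so reveals about $s$ nats. The packing therefore has entropy at most about $Ks^2/\ell$.

Our algorithm has the same resources as that of [1].

**Assumption 1.** The learner is given $\mathrm{poly}(K,L,\ell,1/\epsilon)$ independent offline contexts from $\nu$, without rewards.

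**Definition 3 (Constrained argmax oracle [1]).** Given contexts $c_t$, score vectors $s_t\in\mathbb R^{\mathcal A}$ and a threshold $b\le\infty$, the oracle returns a policy maximizing $\sum_ts_t(\pi(c_t))$ among those for which this sum is at most $b$. If there is no such policy, it says so.

**Theorem 2 (Upper bound).** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-PAC. The number and size of its oracle calls are $\mathrm{poly}(K,L,\ell,1/\epsilon)$. On every $\sigma$-noisy instance, with probability at least $1-\delta$,*

$$\tau\le C\Lambda^{3/2}\Big(\kappa\cdot\mathrm{OPT}(\mu)+\frac{K(L+\ell)}{\epsilon}\Big).$$

*On every instance, noisy or not, $\tau\le C\Lambda^{3/2}(\rho+K/\epsilon)(L+\ell)$ with probability at least $1-\delta$, and $\tau\le C\Lambda^{3/2}K(L+\ell)/\epsilon^2$ always.*

The algorithm does not need to know $\sigma$, and nothing depends on $|\mathcal C|$.

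### 2.1 Optimality of the ratio

**Theorem 3 (Ratio, lower).** *Let $K\ge2$, let $L$ be a real number, and put $\ell'=\log(L/\delta)$. Suppose $L\ge\max\{100,C\ell'\}$. There are $\nu$ and $\Pi$ with $\log|\Pi|\le L$ for which the following holds. For every $\epsilon\le1/L$ and every $(\epsilon,\delta)$-PAC algorithm, there is a Bernoulli instance $\mu$ with means in $[1/4,3/4]$ on which, with probability at least $1/2$,*

$$\tau\ge c_0\Big(\min\Big\{\sqrt{\frac{KL}{\ell'}},\ \frac L{\ell'}\Big\}\cdot\mathrm{OPT}(\mu)+\frac1{\epsilon^2}\Big).$$

The ratio here is within $O(\log L)$ of $\kappa$. Because of the term $1/\epsilon^2$, allowing an additive $o(\epsilon^{-2})$ term does not improve it.

### 2.2 Necessity of the additive term

**Theorem 4 (Additive term, lower).** *Let $K\ge2$, $m\ge1$ and $\epsilon<1/4$. There are $\nu$ and $\Pi$ with $|\Pi|=K^m$ for which the following holds. For every $(\epsilon,\delta)$-PAC algorithm, there is a Bernoulli instance $\mu$ with means in $[1/8,7/8]$ such that $\mathrm{OPT}(\mu)\le C\ell/\epsilon$ and*

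$$\mathbb P_\mu\Big(\tau\ge\frac{c_0KL}{\epsilon\log K}\Big)\ge\frac18.$$

On these instances $\kappa\,\mathrm{OPT}(\mu)=O\big((\ell+\sqrt{KL\ell})/\epsilon\big)$, which is far smaller than $\tau$ when $L$ is large.

## 3 An algorithm with the optimal ratio

### 3.1 A design objective that an oracle can evaluate

The algorithm runs $H=\lceil\log_2(2/\epsilon)\rceil$ phases, and phase $j$ has accuracy $\eta_j=2^{-j}$. Put

$$\bar\ell=\log(4H^2/\delta),\qquad N_0=\lceil C_0K(L+\bar\ell)/\epsilon\rceil,$$

where $C_0$ is an absolute constant fixed in Lemma 5. Phase $j$ produces value estimates $\widehat V_j$, a maximizer $\widehat\pi_j$, and gap estimates $\widehat\Delta_j(\pi)=\widehat V_j(\widehat\pi_j)-\widehat V_j(\pi)$.

Let $\chi_\pi(c,a)=\mathbf 1\{\pi(c)=a\}$. The comparisons that phase $j$ must estimate are

$$Y_j=\Big\{\frac{\chi_\pi-\chi_{\widehat\pi_{j-1}}}{\omega}\ :\ \omega\in\{\eta_{j-1},2\eta_{j-1},4\eta_{j-1},\dots,4\},\ \ \widehat\Delta_{j-1}(\pi)\le\omega\Big\}.$$

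We call $\omega$ the *level*. There are $j+2\le e^{\bar\ell}$ levels, so $\log|Y_j|\le L+\bar\ell$. Each $y\in Y_j$ satisfies $|y|\le2/\epsilon$ and has at most two nonzero entries per context.

We parametrize designs by maps $v:\mathcal C\to\mathcal U$, where $\mathcal U$ is the convex set

$$\mathcal U=\Big\{v\in[1,\sqrt{2K}]^{\mathcal A}:\sum_av_a^{-2}\le1\Big\}.$$

The design of $v$ is $p_{c,a}\propto v_a(c)^{-2}$, so $1/p_{c,a}\le v_a(c)^2\le2K$. With independent contexts $c_t\sim\nu$ and independent uniform signs $\xi_{t,a}$, define

$$W_N(v)=\mathbb E\max_{y\in Y_j}\frac1N\sum_{t=1}^N\sum_{a}\Big(\xi_{t,a}\,v_a(c_t)\,y(c_t,a)+\frac{\bar\ell}N\,v_a(c_t)^2\,y(c_t,a)^2\Big).\tag{1}$$

The first term is a Rademacher width, and the second controls the variance at confidence $e^{-\bar\ell}$. The function $W_N$ is convex in $v$.

### 3.2 The algorithm and its analysis

The subroutine DESIGN comes from Lemma 6 and the constant $\alpha$ from Lemma 5.

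> **Algorithm 1.** Set $\widehat V_0\equiv0$ and choose any $\widehat\pi_0$. For $j=1,\dots,H$:
>
> 1. For $N=N_0,2N_0,\dots,2^{H-1}N_0$, compute $(v,\widehat W)=\mathrm{DESIGN}(N)$, and stop at the first $N$ with $\widehat W\le3\alpha/4$. If there is none, take $N=2^HN_0$ and $v\equiv\sqrt K$.
> 2. Play the design $p$ of $v$ for $N$ rounds. Let $\widetilde r_t$ be $r_t/p_{c_t,a_t}$ rounded down to a multiple of $\epsilon/100$.
> 3. Set $\widehat V_j(\pi)=\frac1N\sum_t\widetilde r_t\,\chi_\pi(c_t,a_t)$, and find its maximizer $\widehat\pi_j$ with the oracle.
>
> Return $\widehat\pi_H$.

The next three lemmas are proved in Appendix C. Probabilities in them are conditional on the past. Write $\mathrm{err}_j(\pi)=(\widehat V_j-V)(\pi)-(\widehat V_j-V)(\widehat\pi_{j-1})$.

**Lemma 5 (Estimation).** *There are absolute constants $\alpha,C_0>0$ with the following property. Suppose that $N\ge N_0$ and $W_N(v)\le\alpha$, or that $N=2^HN_0$ and $v\equiv\sqrt K$. Then, with probability at least $1-2e^{-\bar\ell}$, we have $|\mathrm{err}_j(\pi)|\le\omega/8$ for every level $\omega$ and every $\pi$ with $\widehat\Delta_{j-1}(\pi)\le\omega$.*

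**Lemma 6 (Optimization).** *With probability at least $1-2e^{-\bar\ell}$, $\mathrm{DESIGN}(N)$ returns $v$ and $\widehat W$ satisfying $W_N(v)\le\inf W_N+\alpha/4$ and $|\widehat W-W_N(v)|\le\alpha/4$. Running it, and evaluating $v$ at any context, takes polynomially many offline contexts, oracle calls and projections onto $\mathcal U$.*

The analysis maintains the invariant

$$|\widehat\Delta_j(\pi)-\Delta(\pi)|\le\eta_j+\tfrac12\Delta(\pi)\quad\text{for all }\pi\in\Pi.\tag{$I_j$}$$

**Lemma 7 (Value of the design).** *Assume $(I_{j-1})$. If $\mu$ is $\sigma$-noisy and $n$ is as in Theorem 1, then $\inf W_N\le\alpha/4$ for all $N\ge C\Gamma$, where*

$$\Gamma=\frac{n\bar\ell}{\ell}+n\min\Big\{\sqrt{\frac{K\Lambda L}{\ell}},\ \frac L\ell\Big\}+\frac{K(L+\bar\ell)}\epsilon.$$

*On any instance, the same holds with $\Gamma$ replaced by $(\rho+K/\epsilon)(L+\bar\ell)$.*

**Proof of Theorem 2.** The failure probabilities in Lemmas 5 and 6 sum to at most $H(2H+2)e^{-\bar\ell}\le\delta$. Assume that no failure occurs. A design accepted in the loop of Step 1 then has $W_N(v)\le\alpha$, so Lemma 5 applies in every phase.

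The invariant $(I_0)$ holds because $\Delta\le1$. Assume $(I_{j-1})$. Then $\widehat\Delta_{j-1}\le5/2$, so each $\pi$ has a level $\omega\ge\widehat\Delta_{j-1}(\pi)$ with

$$\omega\le\max\{\eta_{j-1},2\widehat\Delta_{j-1}(\pi)\}\le4\eta_j+3\Delta(\pi).$$

Hence $|\mathrm{err}_j(\pi)|\le\eta_j/2+3\Delta(\pi)/8$. We also have

$$\widehat\Delta_j(\pi)-\Delta(\pi)=\max_{\pi'}\big[\mathrm{err}_j(\pi')-\Delta(\pi')\big]-\mathrm{err}_j(\pi),$$

and the maximum lies in $[-\eta_j/2,\eta_j/2]$. This gives $(I_j)$. Applying $(I_H)$ to $\widehat\pi_H$ gives $\Delta(\widehat\pi_H)\le2\eta_H\le\epsilon$.

By Lemmas 6 and 7, Step 1 rejects no $N\ge C\Gamma$, so $\tau\le CH\Gamma$. The first two bounds on $\tau$ now follow from

$$H\le2\Lambda,\qquad \bar\ell\le C\sqrt\Lambda\,\ell,\qquad \kappa n\le10\kappa\,\mathrm{OPT}(\mu)+2K(L+\ell)/\epsilon.$$

The third bound and the count of oracle calls follow from $N\le2^HN_0$. ∎

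## 4 Conclusion

Up to logarithmic factors and an additive term of order $1/\epsilon$, the price of instance optimality in agnostic PAC contextual bandits is $\kappa$, and an oracle-efficient algorithm attains it. The ratio obtained in [1] is of the right order when $K\gtrsim\log|\Pi|/\log(1/\delta)$. With a bounded number of actions, the right ratio is its square root.

The comparison with $\mathrm{OPT}$ requires a floor on the reward variances. We assume $\epsilon>0$, and we keep the offline contexts and the constrained oracle of [1]. We have not determined the exact logarithmic factors, or the corresponding ratio in the realizable linear setting.

# Appendix

- Appendix A proves Theorem 1.
- Appendix B proves Theorems 3 and 4.
- Appendix C proves the lemmas of Section 3.

## A Proof of Theorem 1

### A.1 The design and the perturbations

Since $n>10\,\mathrm{OPT}(\mu)$, some PAC algorithm has $\mathbb P_\mu(\tau>n)\le1/10$. Let $\mathsf A$ run it for exactly $n$ rounds, playing arbitrarily after it stops and giving no output if it has not stopped.

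For $i=(c,a)$, let $T_i$ be the number of rounds of $\mathsf A$ with $(c_t,a_t)=i$. Define

$$p_{c,a}=\frac{\mathbb E_\mu[T_{c,a}]}{2n\nu_c}+\frac1{2K},\qquad w_{c,a}=\nu_cp_{c,a},\qquad f_\pi=\chi_\pi/p.$$

Then $p$ is a design, $\mathbb E_\mu[T_i]\le2nw_i$, and $0\le f_\pi\le2K$. In this appendix, norms and inner products are those of $L_2(w)$. In particular, $d_p(\pi,\pi')=\|f_\pi-f_{\pi'}\|$.

Let $i_t=(c_t,a_t)$. The context $c_t$ is independent of the past, and $\nu_c\le2Kw_{c,a}$. So for any sampling rule, and any $g\ge0$ determined before round $t$,

$$\mathbb E[g(i_t)\mid\text{past}]\le2K\sum_iw_i\,g(i).\tag{2}$$

Let $\sigma_i^2$ be the variance of $P_i$. For a number $|h|\le\sigma^2/2$, let $P_i^h$ have density $1+h(x-r(i))/\sigma_i^2$ with respect to $P_i(dx)$. This density lies in $[1/2,3/2]$ and is affine in $h$, and $P_i^h$ has mean $r(i)+h$. Bounding KL divergence by $\chi^2$ divergence gives

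$$\mathrm{KL}(P_i^h\,\|\,P_i^{h'})\le2(h-h')^2/\sigma^2.\tag{3}$$

For a function $h$ with $\sup|h|\le\sigma^2/2$, let $\mu^h=(P_i^{h(i)})_i$. In this instance $\pi$ has value $V(\pi)+\langle f_\pi,h\rangle$.

We also use the following consequence of data processing. For any laws $\mathbb Q,\mathbb Q'$ and any event $E$,

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\ge\mathbb Q(E)\log\frac1{\mathbb Q'(E)}-\log2.\tag{4}$$

### A.2 Proof of part (a)

Fix $\eta\ge\epsilon$, and let $\pi,\pi'\in S_\eta$ attain the diameter $D$. We show that

$$D^2\le\frac{500\,n\eta^2}{\sigma^2\ell}.\tag{5}$$

If $D^2<20K\eta/\sigma^2$, this follows from $K\le n\eta/\ell$. Otherwise $h=5\eta(f_\pi-f_{\pi'})/D^2$ satisfies $\sup|h|\le\sigma^2/2$.

No policy $\pi''$ is $\epsilon$-optimal in both $\mu^h$ and $\mu^{-h}$. If one were, comparing it with $\pi$ in the first instance and with $\pi'$ in the second, and adding, would give

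$$2V(\pi'')\ge V(\pi)+V(\pi')+5\eta-2\epsilon>2V(\pi_*).$$

So for one of the two signs, the event that $\mathsf A$ outputs a policy that is not $\epsilon$-optimal in $\mu^{\pm h}$ has probability at least $0.45$ under $\mu$. It has probability at most $\delta$ under $\mu^{\pm h}$. By (4), the chain rule and (3),

$$\frac\ell5\le0.45\,\ell-\log2\le\frac2{\sigma^2}\sum_i\mathbb E_\mu[T_i]\,h(i)^2\le\frac{4n\|h\|^2}{\sigma^2}=\frac{100\,n\eta^2}{\sigma^2D^2}.$$

This is (5). ∎

### A.3 From the algorithm to a test

Call a perturbation $h$ *far* if $\langle f_\pi-f_{\pi_*},h\rangle>4\eta$ for some $\pi\in S_\eta$.

**Lemma 8.** *There is a test that uses a fixed number $n'\in[n,Cn]$ of rounds and has the following properties.*

1. *Under $\mu$, it plays each pair $i$ at most $2n'w_i$ times in expectation.*
2. *Under $\mu$, it accepts with probability at least $7/8$.*
3. *Under $\mu^h$ with $h$ far, it accepts with probability at most $\delta^{16}$.*

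**Proof.** One *block* runs $\mathsf A$ and then plays $p$ for $n_1$ rounds. The block accepts if $\mathsf A$ outputs some $\widehat\pi\in S_\epsilon$ and the average of $r_t\,(f_{\widehat\pi}-f_{\pi_*})(i_t)$ over the last $n_1$ rounds is at most $\eta$. Here $S_\epsilon$ and $\pi_*$ always refer to $\mu$.

Fix any instance and any $\widehat\pi\in S_\epsilon$. The summands are unbiased for the value of $\widehat\pi$ minus that of $\pi_*$. They have second moment at most $D^2$ and absolute value at most $2K$. By Bernstein's inequality, $n_1=\lceil C\ell(D^2/\eta^2+K/\eta)\rceil$ makes the average $\eta$-accurate with probability at least $1-\delta$. By (5), $n_1\le Cn$.

Under $\mu$, the block rejects with probability at most $1/10+2\delta\le1/5$. Under $\mu^h$ with $h$ far, some policy beats $\pi_*$ by more than $3\eta$. Every $\epsilon$-optimal policy then beats $\pi_*$ by more than $2\eta$, so the block accepts with probability at most $2\delta$.

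The test takes the majority of 121 independent blocks. Property 1 holds because both parts of each block satisfy the corresponding bound. Property 2 follows from Hoeffding's inequality. For property 3, the acceptance probability is at most $(8\delta)^{121/2}$, and $8\delta\le\delta^{0.3}$ when $\delta\le1/20$. ∎

### A.4 From the test to a bound on packings

**Lemma 9.** *Let $u^2\ge132K\eta/\sigma^2$. Let $\pi_1,\dots,\pi_M\in S_\eta$ have pairwise distances greater than $u$, and let them all lie within distance $2u$ of a policy $\pi_0$. Then*

$$\log M\le CK\Lambda\,\frac{n^2\eta^4}{\ell u^4}.$$

**Proof.** We may assume $M\ge2$. Put

$$\lambda=33\eta/u^2,\qquad s=\lambda^2u^2n'/\sigma^2.$$

Then $2K\lambda\le\sigma^2/2$. Since $u\le D$, inequality (5) gives $s\ge\ell$. It suffices to prove $\log M\le CK\Lambda s^2/\ell$.

*The experiment.* Draw $J$ uniformly from $\{1,\dots,M\}$ and put $F=f_{\pi_J}$. Run the test of Lemma 8 repeatedly. Let $\mathcal F_t$ record all contexts, actions, rewards and coins of the test through round $t$, and let $m_t=\mathbb E[F\mid\mathcal F_t]$. In round $t$, the reward is drawn from

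$$P_{i_t}^{\,\zeta\lambda(F-m_{t-1})(i_t)}.\tag{6}$$

Here $\zeta\in\{\pm1\}$ is chosen from the past at the start of each run, as specified below. The tilt is allowed because $F$ and $m_{t-1}$ take values in $[0,2K]$. We stop as soon as, at the end of a run, some value of $J$ has posterior probability above $1/2$. Let $R$ be the number of runs.

Given $\mathcal F_{t-1}$, the pair $i_t$ is independent of $J$. The tilt in (6) has posterior mean zero, and $P_i^h$ is affine in $h$. So after averaging over $J$, the reward has law exactly $P_{i_t}$. It follows that, *conditionally on earlier runs, each run has the law of the test under $\mu$.* In particular, properties 1 and 2 of Lemma 8 apply to it.

In the next two steps we fix one run, number its rounds $1,\dots,n'$, and condition on the history $\mathcal F_0$ at its start.

*Step 1: every run moves the posterior mean.* At most one $f_{\pi_j}$ lies within $u/2$ of $m_0$, and it has posterior probability at most $1/2$. Put $h_j=\lambda(f_{\pi_j}-m_0)$. For every other $j$,

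$$\langle f_{\pi_j}-f_{\pi_*},h_j\rangle+\langle m_0-f_{\pi_*},-h_j\rangle=\lambda\|f_{\pi_j}-m_0\|^2>8\eta.$$

Since $m_0$ is a convex combination of $\{f_\pi:\pi\in S_\eta\}$, one of $h_j$ and $-h_j$ is far. We choose $\zeta$ so that $\zeta h_J$ is far with posterior probability at least $1/4$.

Let $\mathbb Q$ be the joint law of $J$ and the run. Let $\mathbb Q'$ be the law in which $J$ has the same marginal and the test is run on the fixed instance $\mu^{\zeta h_J}$. Consider the event that $\zeta h_J$ is far and the test accepts. It has probability at least $1/8$ under $\mathbb Q$ and at most $\delta^{16}$ under $\mathbb Q'$. By (4), $\mathrm{KL}(\mathbb Q\|\mathbb Q')\ge\ell$.

The two laws differ only in their tilts, which in round $t$ differ by $\lambda|m_{t-1}-m_0|(i_t)$. The chain rule, (3), (2) and the martingale property of $m_t$ give

$$\ell\le\frac{2\lambda^2}{\sigma^2}\sum_{t=1}^{n'}\mathbb E\big[(m_{t-1}-m_0)(i_t)^2\big]\le\frac{4Ks}{u^2}\,\mathbb E\|m_{n'}-m_0\|^2.$$

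Increments of $m_t$ over different runs are orthogonal. Their total expected squared norm is therefore at most $\mathbb E\|F-f_{\pi_0}\|^2\le4u^2$. Summing over runs,

$$\mathbb E[R]\le16Ks/\ell.\tag{7}$$

*Step 2: a run reveals little information.* The test may adapt and sample where the posterior variance has grown. We charge this effect to a potential. Define

$$b_t(i)=u^2+\mathbb E\big[(F-f_{\pi_0})(i)^2\mid\mathcal F_t\big],\qquad \Psi_t=\sum_iw_i\,b_t(i)\log\frac{b_t(i)}{u^2}.$$

Each $b_t(i)$ is a martingale that dominates the posterior variance of $F(i)$. Also $\sum_iw_ib_t(i)\le5u^2$ and $1\le b_t(i)/u^2\le1+4K^2/u^2\le2K/\epsilon$. Hence $\Psi_t$ is a submartingale with values in $[0,5u^2\Lambda]$.

For $x,y>0$, let $\psi(x,y)=x\log(x/y)-x+y$. Applying $\log z\le z-1$ at $z=\sqrt{y/x}$ gives $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$. Therefore

$$b_{t-1}(i_t)\le2b_0(i_t)+2\psi\big(b_{t-1}(i_t),b_0(i_t)\big).$$

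By the martingale property,

$$\mathbb E\sum_iw_i\,\psi\big(b_t(i),b_0(i)\big)=\mathbb E[\Psi_t-\Psi_0]\le\mathbb E[\Psi_{n'}-\Psi_0].$$

Use property 1 of the test for the $b_0$ term and (2) for the $\psi$ term. This gives

$$\sum_{t=1}^{n'}\mathbb E[b_{t-1}(i_t)]\le20\,n'u^2+4Kn'\,\mathbb E[\Psi_{n'}-\Psi_0].$$

The expected drop in the posterior entropy of $J$ in round $t$ equals the expected KL divergence of (6) from $P_{i_t}$. By (3), this is at most $(2\lambda^2/\sigma^2)\,\mathbb E[b_{t-1}(i_t)]$. So the expected drop over the run is at most

$$40s+\frac{8Ks}{u^2}\,\mathbb E[\Psi_{n'}-\Psi_0].\tag{8}$$

*Step 3: summing over runs.* The entropy of $J$ starts at $\log M$. When the experiment stops, one value has probability above $1/2$, so the entropy is at most $\log2+\frac12\log M$. Sum (8) over the runs, telescope $\Psi$, and use (7):

$$\tfrac12\log M-\log2\le40s\,\mathbb E[R]+40K\Lambda s\le640Ks^2/\ell+40K\Lambda s.$$

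Since $s\ge\ell\ge1$ and $\Lambda\ge1$, the lemma follows. ∎

**Proof of Theorem 1(b).** Take a ball of radius $2u$ in $S_\eta$. A maximal subset of it with pairwise distances greater than $u$ covers it at radius $u$. Lemma 9 therefore gives

$$\log\mathcal N(S_\eta,d_p,u)\le\log\mathcal N(S_\eta,d_p,2u)+CK\Lambda\frac{n^2\eta^4}{\ell u^4}.$$

Apply this at $u,2u,4u,\dots$ until the covering number is $1$. Summing the geometric series and rearranging gives (b). ∎

## B Proofs for Sections 2.1 and 2.2

### B.1 Proof of Theorem 3

**The hard family.** Let $m=100\lfloor L/100\rfloor$ and $t_0=m/100$. Let $k$ be the largest power of two with $2k\le K$ and $k\le m/(24\ell')$. Then $k\ge c_0\min\{K,L/\ell'\}$.

We need a set $Z\subseteq\{\pm1\}^m$ whose uniform distribution has $t_0$-wise independent uniform coordinates. The Gilbert–Varshamov construction provides one. Take the least $d$ with $2^d>\sum_{j<t_0}\binom mj$, and greedily choose $m$ columns in $\mathbb F_2^d$ so that any $t_0$ of them are linearly independent. Let $Z$ be the row space, written with signs. Then $|Z|\le2(em/t_0)^{t_0}\le2e^{0.06m}$.

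The contexts are the pairs $(c,b)\in[m]\times\{\pm1\}$, all equally likely. We label $2k$ of the actions by $(g,s)\in[k]\times\{\pm1\}$. Any other actions have Bernoulli$(1/2)$ rewards and are used by no policy. The class consists of

$$\pi_0\equiv(1,+1),\qquad \pi_{g,z}(c,b)=(g,\,bz_c)\quad(g\in[k],\ z\in Z).$$

Thus $|\Pi|\le1+k|Z|\le e^m$. For $\theta\in\{\pm1\}^{k\times m}$, the Bernoulli instance $\mu_\theta$ has means

$$r_\theta\big((c,b),(g,s)\big)=\tfrac12+8\epsilon\,s\,\big(b\,\theta_{g,c}+\tfrac34\big)\in[\tfrac14,\tfrac34].$$

Averaging over $b$ gives

$$V(\pi_0)=\tfrac12+6\epsilon,\qquad V(\pi_{g,z})=\tfrac12+8\epsilon\,\langle z,\theta_g\rangle/m.$$

Call $\theta$ *typical* if $\langle z,\theta_g\rangle\le m/2$ for all $g$ and $z$. For typical $\theta$, every policy other than $\pi_0$ has gap at least $2\epsilon$. By Hoeffding's inequality, a uniform $\theta$ is atypical with probability at most $k|Z|e^{-m/8}\le1/2$. On the other hand, if some $\theta_g$ belongs to $Z$, then $\pi_0$ has gap $2\epsilon$.

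Theorem 3 follows from the next two lemmas, since $\sqrt{km/\ell'}\ge c_0\min\{\sqrt{KL/\ell'},L/\ell'\}$.

**Lemma 10.** *For every PAC algorithm there is a typical $\theta$ with $\mathbb P_{\mu_\theta}(\tau\ge c_0km/\epsilon^2)\ge1/2$.*

**Proof.** Run the algorithm for at most $N=\lfloor c_0km/\epsilon^2\rfloor$ rounds. Let $\mathbb P_0$ be the law of the transcript when $\theta$ is uniform. Each reward depends on at most one coordinate of $\theta$, so the posterior is a product measure. Let $\bar\theta$ be its mean.

Observing a Bernoulli reward $X$ that depends on $\theta_{g,c}$ changes only $\bar\theta_{g,c}$. The change has conditional mean zero and conditional variance $\operatorname{Cov}(\theta_{g,c},X)^2/\operatorname{Var}(X)\le400\epsilon^2$. So at the end, some $g$ satisfies $\mathbb E_0\|\bar\theta_g\|_2^2\le400\epsilon^2N/k$. For small $c_0$, the Cauchy–Schwarz and Markov inequalities give $\|\bar\theta_g\|_1\le t_0/6$ with probability at least $0.9$.

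Let $\mathbb P_g$ be the law of the transcript when $\theta$ is conditioned on $\theta_g\in Z$. By Bayes' rule,

$$\frac{d\mathbb P_g}{d\mathbb P_0}=\frac1{|Z|}\sum_{z\in Z}\prod_{c=1}^m(1+z_c\bar\theta_{g,c}).$$

Expand the product. The terms of degrees $1,\dots,t_0$ average to zero. So when $\|\bar\theta_g\|_1\le t_0/6$, the likelihood ratio differs from $1$ by at most

$$\sum_{j>t_0}\frac{\|\bar\theta_g\|_1^j}{j!}\le\sum_{j\ge2}(e/6)^j\le\frac12.$$

Let $E$ be the event that the algorithm stops by round $N$ and outputs $\pi_0$. Then $\delta\ge\mathbb P_g(E)\ge\frac12(\mathbb P_0(E)-0.1)$, so $\mathbb P_0(E)\le0.2$. Some typical $\theta$ therefore has $\mathbb P_{\mu_\theta}(E)\le0.4$. On that instance every other output is wrong, so $\mathbb P_{\mu_\theta}(\tau\le N)\le0.4+\delta\le1/2$. ∎

**Lemma 11.** *Every typical $\theta$ has $\mathrm{OPT}(\mu_\theta)\le C\sqrt{km\ell'}/\epsilon^2$.*

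**Proof.** We describe an algorithm tailored to $\theta$. Write the true means as $r_\theta+h$. Put $q=m/k$ and $x=\log(m^3/\delta)$, so that $x\le3\ell'$ and $q\ge8x$. For $j=0,\dots,\log_2(2k)$, set

$$\gamma_j=q\epsilon^2\,2^{8j/5}/300,\qquad n_j=\big\lceil C\sqrt{2^jqx}/\gamma_j\big\rceil.$$

At scale $j$, each context independently selects a uniformly random set of $2^j$ of the $2k$ labeled actions. Let $I_{a,j}$ be the set of contexts that select $a$. For each selected pair, collect two batches of $n_j$ rewards, which give independent estimates $\widehat h$ and $\widehat h'$ of $h$ at that pair.

The algorithm raises an alarm if, for some $a$ and $j$,

$$|I_{a,j}|>2^{j+1}q\qquad\text{or}\qquad\sum_{I_{a,j}}\widehat h(\cdot,a)\,\widehat h'(\cdot,a)>\gamma_j/2.$$

If there is no alarm, it outputs $\pi_0$. Otherwise it explores the $2k$ actions uniformly for $Ckm/\epsilon^2$ rounds and outputs the policy with the best importance-weighted estimate. By Bernstein's inequality and a union bound, this fallback errs with probability at most $\delta/2$.

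*Accuracy of the statistic.* Fix $I=I_{a,j}$ with $|I|\le2^{j+1}q$, and let $A=\sum_Ih(\cdot,a)^2$. The estimation errors are independent and sub-Gaussian with variance proxy $1/n_j$. Apply Hoeffding's inequality to the terms that are linear in the errors, and Bernstein's inequality for sub-exponential variables to their products. With probability at least $1-e^{-x}$, the statistic differs from $A$ by at most

$$C\sqrt{\frac{Ax}{n_j}}+C\,\frac{\sqrt{|I|x}+x}{n_j}\le\frac14\max\{A,\gamma_j\},\tag{9}$$

provided the constant in $n_j$ is large enough.

*Correctness.* Suppose $\pi_0$ is not $\epsilon$-optimal. Then some $\pi_{g,z}$ has gained more than $3\epsilon$ relative to $\pi_0$. That policy uses two actions and $\pi_0$ uses one, so some action $a$ has $\mathbb E_\nu|h(\cdot,a)|>\epsilon$.

Sort the values $|h(\cdot,a)|$ as $y_1\ge\dots\ge y_{2m}$. Since $\sum_{R\le2m}R^{-4/5}\le5(2m)^{1/5}$, some rank $R$ satisfies $y_R>\epsilon\beta^{4/5}/6$, where $\beta=2m/R$. There are two cases.

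- If $\beta\le2k$, take $j=\lceil\log_2\beta\rceil$. In expectation, $I_{a,j}$ contains at least $q$ of the top $R$ contexts. By Chernoff's bound it contains at least $q/2$ of them with probability at least $1-e^{-x}$. In that case $A\ge q\epsilon^2\beta^{8/5}/72\ge\gamma_j$.
- If $\beta>2k$, take $j=\log_2(2k)$. Then $I_{a,j}$ contains every context, and $A\ge2m\epsilon^2\beta^{3/5}/36\ge\gamma_j$.

By (9), an alarm is raised with probability at least $1-2e^{-x}\ge1-\delta/2$. So the algorithm is PAC.

*Cost on $\mu_\theta$.* Each context must be visited at most

$$B=\sum_j2^{j+1}n_j\le\frac{C\sqrt{x/q}}{\epsilon^2}\sum_j2^{-j/10}+Ck\le\frac{C\sqrt{x/q}}{\epsilon^2}$$

times, where the last step uses $\epsilon\le1/m$. Since $B\ge\log(2m)$, collecting these visits takes $O(mB)=O(\sqrt{km\ell'}/\epsilon^2)$ rounds in expectation.

On $\mu_\theta$ we have $h=0$. By (9), Chernoff's bound for $|I_{a,j}|$ and a union bound, an alarm has probability at most $m^2e^{-x}\le1/m$. The fallback therefore adds at most $Ck/\epsilon^2\le C\sqrt{km}/\epsilon^2$ expected rounds. ∎

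### B.2 Proof of Theorem 4

Give each of the contexts $1,\dots,m$ probability $4\epsilon/m$, and give the remaining mass to a context $0$ with Bernoulli$(1/2)$ rewards. Let $\Pi$ contain all policies that play one fixed action at context $0$. For $z\in\Pi$ and $c\ge1$, the instance $\mu_z$ has Bernoulli mean $7/8$ at $(c,z(c))$ and $1/8$ at the other actions.

*A tailored algorithm.* In any instance, a policy whose mean reward on the contexts $1,\dots,m$ is at least $3/4$ is $\epsilon$-optimal. In stage $i$, play $z$ until $C(\ell+i)$ rewards from these contexts have been collected. Output $z$ if their average is at least $13/16$.

If the mean is below $3/4$, stage $i$ accepts with probability at most $\delta2^{-i-1}$. Under $\mu_z$ it accepts with probability at least $1/2$. After $\lceil\log_2N'\rceil$ unsuccessful stages, switch to an $(\epsilon,\delta/2)$-PAC algorithm with a fixed budget $N'$, such as uniform exploration. The resulting algorithm is PAC, and it takes $O(\ell/\epsilon)$ expected rounds on $\mu_z$.

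*An arbitrary algorithm.* Draw $z$ uniformly, and force an output at round $N=\lfloor Km/(1600\epsilon)\rfloor$ if the algorithm has not stopped. Fix $c\ge1$, and compare $\mu_z$ with the instance that agrees with it elsewhere but has mean $1/8$ for every action at $c$.

Context $c$ appears at most $4\epsilon N/m$ times in expectation, and $\mathrm{KL}(\mathrm{Ber}(1/8)\|\mathrm{Ber}(7/8))\le2$. Apply Pinsker's inequality, average over $z(c)$, and use Jensen's inequality:

$$\mathbb P\big(\widehat\pi(c)=z(c)\big)\le\frac1K+\sqrt{\frac{4\epsilon N}{Km}}\le0.55.$$

An $\epsilon$-optimal policy must agree with $z$ on at least $2m/3$ of these contexts. By Markov's inequality, this has probability at most $0.825$. Hence $\mathbb P(\tau>N)\ge1-\delta-0.825\ge1/8$, and the same holds for some fixed $z$. Finally, $m=L/\log K$. ∎

## C Proofs for Section 3

We use two standard inequalities. In both, $X_1(y),\dots,X_N(y)$ are independent and identically distributed families indexed by a finite set $Y$, with $|X_t(y)|\le b$ and $\operatorname{Var}X_t(y)\le\Sigma^2$. Write $\bar X(y)=\frac1N\sum_t\big(X_t(y)-\mathbb EX_t(y)\big)$.

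Bernstein's maximal inequality states that if $\log|Y|\le x$ and $x\ge1$, then

$$\mathbb E\max_y\bar X(y)\le C\big(\Sigma\sqrt{x/N}+bx/N\big).\tag{10}$$

Talagrand's inequality, in the form of [16, Theorem 2.1], states that with probability at least $1-2e^{-x}$,

$$\max_y|\bar X(y)|\le4\,\mathbb E\max_y\frac1N\sum_t\xi_tX_t(y)+\Sigma\sqrt{2x/N}+3bx/N,\tag{11}$$

where the $\xi_t$ are independent uniform signs.

Write $\|y\|_v^2=\mathbb E_{c\sim\nu}\sum_av_a(c)^2y(c,a)^2$ and $Y=Y_j$.

### C.1 Proof of Lemma 5

We first prove a comparison inequality by Lindeberg's replacement method.

**Lemma 12.** *Let $U_1,\dots,U_N,U_1',\dots,U_N'$ be independent centered random vectors in $[-b,b]^Y$ with $\operatorname{Cov}(U_t)\preceq\operatorname{Cov}(U_t')$. Then*

$$\mathbb E\max_y\sum_tU_t(y)\le2\,\mathbb E\max_y\sum_tU_t'(y)+8b\log|Y|.$$

**Proof.** Let $\Phi(z)=\log\sum_ye^{z_y}$ and $\beta=1/(8b)$. The form $x^\top\nabla^2\Phi(z)x$ is the variance of $x$ under weights proportional to $e^{z_y}$. It therefore changes by a factor of at most $e^{1/2}$ when $z$ moves by at most $1/4$ in the supremum norm. With $A=\nabla^2\Phi(z)$, Taylor's theorem gives

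$$\mathbb E\Phi(z+\beta U_t)-\Phi(z)\le\frac{e^{1/2}\beta^2}2\operatorname{tr}(A\operatorname{Cov}U_t)\le\frac{e^{-1/2}(2\beta)^2}2\operatorname{tr}(A\operatorname{Cov}U_t')\le\mathbb E\Phi(z+2\beta U_t')-\Phi(z).$$

Replace $\beta U_t$ by $2\beta U_t'$ one index at a time, and use $\max z\le\Phi(z)\le\max z+\log|Y|$. ∎

To prove Lemma 5, take $X_t(y)=r_t\,y(c_t,a_t)/p_{c_t,a_t}$ and $b=4K/\epsilon$. For $y=(\chi_\pi-\chi_{\widehat\pi_{j-1}})/\omega$, the numbers $\bar X(y)$ and $\mathrm{err}_j(\pi)/\omega$ differ only through rounding, by at most $(\epsilon/100)(2/\epsilon)=1/50$. It therefore suffices to show that $\max_y|\bar X(y)|\le1/10$.

Suppose first that $W_N(v)\le\alpha$. For every linear combination $z$ of elements of $Y$, we have $\mathbb E[X_t(z)^2]\le\|z\|_v^2$. So Lemma 12 applies to $U_t(y)=\xi_tX_t(y)$ and an independent copy of $U_t'(y)=\sum_a\xi_{t,a}v_a(c_t)y(c_t,a)$. The second term in (1) is nonnegative, so

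$$\mathbb E\max_y\frac1N\sum_t\xi_tX_t(y)\le2\alpha+\frac{8b(L+\bar\ell)}N.$$

Moving the expectation inside the maximum in (1) gives $(\bar\ell/N)\max_y\|y\|_v^2\le\alpha$. Now (11) with $x=\bar\ell$ yields

$$\max_y|\bar X(y)|\le8\alpha+\sqrt{2\alpha}+C/C_0.$$

In the other case, the variances are at most $8K/\epsilon^2$ and $N\ge2C_0K(L+\bar\ell)/\epsilon^2$. Bernstein's inequality and a union bound give $\max_y|\bar X(y)|\le C/\sqrt{C_0}$ with the required probability.

Both bounds are at most $1/10$ when $\alpha$ is small and $C_0$ is large. ∎

### C.2 Proof of Lemma 6

*Computing the maximum in (1).* Fix the samples, the values of $v$ at them, and a level $\omega$. The expression to maximize has the form $\varphi(\pi)=\sum_ts_t(\pi(c_t))$, with $|\varphi|\le b$ for a known $b>0$. The constraint is a lower bound on $\widehat V_{j-1}(\pi)$.

Because of the rounding in Step 2, a known multiple $Z(\pi)$ of $\widehat V_{j-1}(\pi)$ is a nonnegative integer of polynomial size. For each possible integer $z$, call the oracle on $3bZ+\varphi$ with threshold $3bz+b$. If some policy has $Z(\pi)=z$, the call returns a maximizer of $\varphi$ among such policies. The best feasible answer over all $z$ and all levels is a maximizer $y$ in (1). We sort the samples before calling the oracle, so $y$ does not depend on their order.

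*A stochastic subgradient.* For this $y$, define $G_t\in\mathbb R^{\mathcal A}$ by

$$G_{t,a}=\xi_{t,a}\,y(c_t,a)+\frac{2\bar\ell}N\,v_a(c_t)\,y(c_t,a)^2.$$

Since $N\ge N_0$, we have $\|G_t\|_2\le C/\epsilon$. By convexity, replacing $v$ by $v'$ increases the maximum in (1) by at least $\frac1N\sum_t\langle G_t,v'(c_t)-v(c_t)\rangle$. By symmetry, the $N$ terms have equal expectations.

Let $\mathcal S$ consist of all the samples and signs except $c_N$. Let $G(c;v,\mathcal S)$ be the value of $G_N$ when $c_N=c$. Then

$$W_N(v)-W_N(v')\le\mathbb E_{\mathcal S}\,\mathbb E_{c\sim\nu}\big\langle G(c;v,\mathcal S),\,v(c)-v'(c)\big\rangle.\tag{12}$$

*Descent.* Draw independent copies $\mathcal S_1,\dots,\mathcal S_T$ using the offline data. Starting from $v^1\equiv\sqrt K$, define, for every context,

$$v^{k+1}(c)=\operatorname{Proj}_{\mathcal U}\Big(v^k(c)-\frac{K\epsilon}{\sqrt T}\,G(c;v^k,\mathcal S_k)\Big).$$

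The set $\mathcal U$ has diameter at most $2K$. Fix a comparator $v'$ with $W_N(v')\le\inf W_N+\alpha/8$. Telescoping $\|v^k(c)-v'(c)\|_2^2$ gives, for each $c$,

$$\sum_{k\le T}\big\langle G(c;v^k,\mathcal S_k),\,v^k(c)-v'(c)\big\rangle\le CK\sqrt T/\epsilon.$$

Average this over $c\sim\nu$. Each summand is at most $CK/\epsilon$ in absolute value. By (12), Azuma's inequality and convexity, $v=\frac1T\sum_kv^k$ satisfies

$$W_N(v)\le W_N(v')+\frac{CK}\epsilon\sqrt{\bar\ell/T}$$

with probability at least $1-e^{-\bar\ell}$. Taking $T=\lceil CK^2\bar\ell/\epsilon^2\rceil$ gives the first guarantee.

Let $\widehat W$ be the average of the maximum in (1), evaluated at $v$, over $T$ fresh sets of samples. That maximum lies in $[0,CK/\epsilon]$, so Hoeffding's inequality gives the second guarantee with probability at least $1-e^{-\bar\ell}$.

*Representation.* As in [15], we store only each $\mathcal S_k$ and the values of $v^k$ at its contexts. Given the first $k$ such records, the values $v^1(c),\dots,v^{k+1}(c)$ at any context $c$ take $k$ maximizations. Building all the records and computing $\widehat W$ takes $O(T^2N)$ maximizations and $O(TN)$ offline contexts. ∎

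### C.3 Proof of Lemma 7

By $(I_{j-1})$, a policy with $\widehat\Delta_{j-1}(\pi)\le\omega$ has $\Delta(\pi)\le2(\omega+\eta_{j-1})\le4\omega$. In particular this holds for $\widehat\pi_{j-1}$. Also $4\omega\ge\epsilon$ at every level.

Let $p$ be the design of Theorem 1, and let $v=p^{-1/2}$, which takes values in $\mathcal U$. Then $\|\chi_\pi-\chi_{\pi'}\|_v=d_p(\pi,\pi')$. Let $Y'\supseteq Y$ consist of the functions $(\chi_\pi-\chi_{\widehat\pi_{j-1}})/\omega$ with $\pi\in S_{4\omega}$, over all levels $\omega$.

Apply Theorem 1 with $\eta=4\omega$ at each level. Part (a) gives $\|y\|_v^2\le Cn/\ell$ for all $y\in Y'$. Together with part (b), it shows that for each $x\ge\bar\ell$, at most $e^{2x}$ points of $Y'$ cover $Y$ at a radius $\varrho(x)$ with

$$\varrho(x)^2=C\min\Big\{\frac n\ell,\ \ n\sqrt{\frac{K\Lambda}{\ell x}}+\frac K\epsilon\Big\}.$$

*The width term.* Put $x_k=2^k\bar\ell$, and let $k_1\ge0$ be least with $x_{k_1}\ge L$. For $k<k_1$, let $y^k$ be the nearest point to $y$ in the cover for $x_k$. Put $y^{k_1}=y$, and write

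$$y=y^0+\sum_{k=1}^{k_1}(y^k-y^{k-1}).$$

The first term takes at most $e^{2\bar\ell}$ values. The $k$th difference takes at most $e^{4x_k}$ values and has norm at most $2\varrho(x_{k-1})$. Applying (10) to each piece, the expected maximum of the first term in (1) is at most

$$\frac C{\sqrt N}\Big(\sqrt{\frac{n\bar\ell}\ell}+\sum_{k<k_1}\varrho(x_k)\sqrt{x_k}\Big)+\frac{CK(L+\bar\ell)}{\epsilon N}.$$

Both bounds on $\varrho(x_k)\sqrt{x_k}$ grow geometrically in $k$, and $x_k<L$ throughout the sum. The sum is therefore at most a constant times either bound at $x=L$. So the display is at most $C\big(\sqrt{\Gamma/N}+\Gamma/N\big)$.

*The variance term.* The variables $\sum_av_a(c_t)^2y(c_t,a)^2$ lie in $[0,16K/\epsilon^2]$ and have mean at most $Cn/\ell$. Their variance is at most the product of these two bounds. By (10), the expected maximum of the second term in (1) is at most

$$\frac{C\bar\ell}N\Big(\frac n\ell+\frac{K(L+\bar\ell)}{\epsilon^2N}\Big)\le C\Big(\frac\Gamma N+\frac{\Gamma^2}{N^2}\Big).$$

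Hence $W_N(v)\le\alpha/4$ once $N\ge C\Gamma$.

For the last claim, let $p$ instead be the average of the uniform design and a design that attains $\rho$ within a factor of two. By the triangle inequality, $\|y\|_v^2\le C\rho$ on $Y$. Apply (10) to each of the two terms in (1) over all of $Y$, with $x=L+\bar\ell$. This gives the same bounds with $(\rho+K/\epsilon)(L+\bar\ell)$ in place of $\Gamma$. ∎
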